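# The Output Dimension a DeepONet Needs for Robust Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $n$ labelled points can be interpolated without increasing the Lipschitz constant of the labels. A DeepONet, however, must be a sum of $q$ products, where $q$ is the common output dimension of its branch and trunk. We ask how large $q$ must be for this restriction to cost at most a fixed factor $K>1$ in the Lipschitz constant. For fixed input dimensions, we show that the worst-case answer is $\Theta(\min\{n,\sqrt{n\log\Delta}\})$, where $\Delta\ge n$ bounds the ratio of the largest to the smallest distance in the data. At $K=1$ the required dimension is $\Omega(n)$.

We also show that, at the price of logarithmic factors, the upper bound holds with no dependence on the number of sensors, and even for branch inputs in an arbitrary metric space.

## 1 Introduction

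Deep Operator Networks (Lu et al., 2019) learn the solution operator of a family of PDEs with two nets. The branch reads an input function, the trunk reads a query point, and the prediction is the inner product of their outputs. However large the nets are, they interact only through $q$ numbers each.

Mukherjee & Roy (2024) asked how $q$ must grow with the number $n$ of training samples. They stated a lower bound of order $n^{1/4}$ for fitting below the noise level with a fixed number of parameters, and their experiments suggested a quadratic relation between $q$ and $n$. Their model was the law of robustness of Bubeck & Sellke (2023), which ties the size of a net to the Lipschitz constant with which it can fit data. But their bound does not involve the Lipschitz constant of the predictor.

We ask the robustness question about $q$ itself. *How large must $q$ be before a DeepONet can interpolate the data about as smoothly as an unrestricted function can?*

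**Theorem 1.1 (Informal statement of Theorem 4.1).** *Fix the input dimensions and a factor $K>1$. Consider $n$ data points whose pairwise distances differ by at most a factor $\Delta$, where $\Delta\ge n$. To interpolate them with a Lipschitz constant within $K$ of the best possible, an output dimension of order $\min\{n,\sqrt{n\log\Delta}\}$ is always sufficient and sometimes necessary.*

For data given to polynomial precision the answer is therefore $\sqrt{n\log n}$, whether one tolerates a loss of one percent or a factor of a hundred. Robustness can account for the entire requirement. We exhibit data that can be interpolated with $q=1$, but only with $q\ge n/8$ if the loss is to be at most $K$.

### 1.1 The Formal Setup of DeepONets

An input function is recorded by its values $s\in\mathbb R^{d_1}$ at $d_1$ sensors, and the solution is queried at $p\in\mathbb R^{d_2}$. Given a branch $\mathsf B:\mathbb R^{d_1}\to\mathbb R^q$ and a trunk $\mathsf T:\mathbb R^{d_2}\to\mathbb R^q$, the DeepONet computes
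$$h(s,p)=\langle \mathsf B(s),\mathsf T(p)\rangle .$$
We place no limit on the width or depth of the two nets. Our lower bounds hold for arbitrary maps $\mathsf B,\mathsf T$. Appendix A.2 shows that the upper bound of Theorem 4.1 is attained by ReLU nets on any box containing the data.

**Review of Lipschitz extension.** By McShane (1934), an $L$-Lipschitz real function on a subset of a metric space extends to an $L$-Lipschitz function on the whole space. So the Lipschitz constant of the labels is exactly the best constant available to an unrestricted interpolant.

## 2 Related Works

The closest earlier statement is the following.

**Theorem 2.1 (Mukherjee & Roy, 2024, Theorem 4.2, paraphrased).** *Consider DeepONets with at most $P$ parameters, bounded weights, and branch and trunk outputs bounded by one. If, with a fixed probability, one of them fits $n$ i.i.d. samples with bounded labels a fixed margin below the noise level, then $q=\tilde\Omega((n/P)^{1/4})$.*

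Our result differs in three ways. *Firstly,* this bound becomes trivial when $P\ge n$, whereas ours holds for nets of every size. *Secondly,* we control the Lipschitz constant of the predictor. *Thirdly,* we prove matching upper and lower bounds. The fitting requirements are different, and we do not use Theorem 2.1.

Lanthaler et al. (2022) and Zhao & Li (2026) bound the error at a given $q$ through the spectrum of a fixed target. Budzinskiy (2023) studies entrywise low-rank approximation, and Bangachev et al. (2026) study the embedding dimension that preserves the margin of a sign matrix. Both concern fully specified finite matrices. Egosi et al. (2025) study the width that ordinary ReLU nets need for robust memorization. We know of no earlier work that determines the rank needed for Lipschitz extension.

We borrow several tools. The layered construction follows Whitney (1934). The case $k=1$ of Lemma 5.2 is the counting principle behind well-separated pair decompositions (Callahan & Kosaraju, 1995), which Fefferman & Klartag (2009) used for extension problems. The lower bound uses the standard trace-norm argument for Hadamard matrices. Section 7 uses landmarks in the spirit of Thorup & Zwick (2005), the weights of Shepard (1968), and a form of the logarithmic extension bound of Johnson, Lindenstrauss & Schechtman (1986). Finally, we need one width estimate.

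**Theorem 2.2 (Kashin, 1977; Garnaev & Gluskin, 1984).** *There is an absolute constant $C_0$ such that, for all integers $m,N\ge1$, some subspace $E\subset\mathbb R^N$ of dimension at most $m$ satisfies*
$$\min_{e\in E}\|x-e\|_\infty\le C_0\sqrt{\frac{\ln(\mathrm e+N/m)}{m}}\;\|x\|_2\qquad\text{for all }x\in\mathbb R^N .$$

**Organization.** Section 3 gives the definitions and Section 4 the results. Section 5 states and proves the lemmas, and Section 6 proves the main theorem. Section 7 treats arbitrary input spaces, and Section 8 lists open questions.

## 3 Our Setup

Put $d=d_1+d_2$ and give $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$ the Euclidean norm. Balls $B(x,r)$ are closed, and $\log$ is to base two.

**Definition 1 (Training data).** A *design* is a set $Z=\{(s_i,p_i)\}_{i=1}^n$ of $n\ge2$ distinct points. Its *spread* is its diameter divided by its smallest pairwise distance. *Labels* are a function $y:Z\to\mathbb R$, and $\mathrm{Lip}(y)$ is their Lipschitz constant on $Z$.

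**Definition 2 (Rank).** The *rank* of $h$ is the least $q$ for which $h(s,p)=\langle\mathsf B(s),\mathsf T(p)\rangle$ with $\mathbb R^q$-valued $\mathsf B$ and $\mathsf T$.

**Definition 3 (Robust output dimension).** An interpolant $h$ of $y$ is *$K$-robust* if $\mathrm{Lip}(h)\le K\,\mathrm{Lip}(y)$. Let $q_K(n,\Delta)$ be the least $q$ such that all labels on all designs with at most $n$ points and spread at most $\Delta$ have a $K$-robust interpolant of rank at most $q$.

**An example.** Query $\sqrt n$ input functions at the same $\sqrt n$ points. Generic labels then form a matrix of full rank, which forces $q\ge\sqrt n$. Theorem 4.1 shows that this design is not the worst one.

## 4 The Main Theorem

**Theorem 4.1.** *Let $d_1,d_2\ge1$.*

*(i) Let $K>1$, and let $Z$ have $n$ points and spread at most $\Delta$. There is a linear space $\mathcal V$ of functions, independent of the labels, which contains a $K$-robust interpolant of every $y:Z\to\mathbb R$. Every member of $\mathcal V$ has rank at most*
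$$C(d,K)\,\min\Big\{n,\sqrt{n\log(2\Delta)}\Big\}.$$

*(ii) There is an absolute constant $c>0$ such that, for all $K\ge1$ and $\Delta\ge n\ge81$,*
$$q_K(n,\Delta)\ge c\,\min\Big\{n,\sqrt{n\,(1+\log_{2K}\Delta)}\Big\}.$$

*Hence, for fixed $d$ and $K>1$, and all $\Delta\ge n\ge81$,*
$$q_K(n,\Delta)=\Theta\Big(\min\big\{n,\sqrt{n\log\Delta}\big\}\Big).$$

The constant that our proof gives in (i) grows at least exponentially with the number of sensors. The next result removes that dependence.

**Theorem 4.2 (Arbitrary branch inputs).** *Let $(S,\mathsf d)$ be any metric space, and give $S\times\mathbb R^{d_2}$ the $\ell_2$ product metric. Let $Z$ have $n$ points and spread at most $\Delta$, where $\Delta\ge n$. For an integer $b\ge2$, put $\ell=1+\log_b\Delta$. Then every $y:Z\to\mathbb R$ has an interpolant $h$ with*
$$\operatorname{rank}h\le C\sqrt{n\,\ell\log n},\qquad \mathrm{Lip}(h)\le C\,b\,\ell\log n\cdot\mathrm{Lip}(y),$$
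*where $C$ depends only on $d_2$.*

For $b\ge\log\Delta$, this rank is within a factor $O(\sqrt{\log n})$ of the lower bound in Theorem 4.1(ii) at the same $K$. Neither theorem can dispense with some loss in the Lipschitz constant, as the following result, proved in Appendix A.1, shows.

**Proposition 4.3.** *(a) For $n\ge4$, we have $q_1(n,n)\ge n/4-3$.*

*(b) For $S=\ell_\infty^N$ and $d_2=1$, there are $2N$ labelled points of spread at most $N$ for which every $K$-robust interpolant with $K<2$ has rank at least $N$.*

## 5 Lemmas Towards Proving Theorem 4.1

We will write an interpolant as a sum of layers, one for each scale $r_j=2^{-j}$. Each layer is described by a sparse matrix, which we replace by a matrix of low rank. The difficulty is that the gradients of the resulting errors could add up over the $\log\Delta$ layers. To prevent this, we make each error small where few data points lie nearby, and flat where their number fails to halve as the scale shrinks.

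**Lemma 5.1.** *Let $U,V$ be finite sets, and let $\Omega\subset U\times V$ meet every row and column. Write $\deg u$ and $\deg v$ for the number of its positions in row $u$ and column $v$. Let $k\ge1$ and $\eta\in(0,1)$. There are subspaces $E\subset\mathbb R^U$ and $E'\subset\mathbb R^V$ with*
$$\dim E+\dim E'\le C\eta^{-2}(k+|\Omega|/k),$$
*for an absolute constant $C$, that have the following property. For every matrix $c$ supported on $\Omega$ with entries in $[-1,1]$, some $\tilde c\in E\otimes\mathbb R^V+\mathbb R^U\otimes E'$ satisfies*
$$|c_{uv}-\tilde c_{uv}|\le\eta\,\min\Big\{1,\frac{\deg u}{k},\frac{\deg v}{k}\Big\}^{1/4}\qquad\text{for all }(u,v)\in U\times V .$$

The next lemma counts, over all scales together, the places where a point set separates.

**Lemma 5.2.** *Let $\mu$ be the counting measure of $n$ points of $\mathbb R^m$, with repetitions allowed, and let $k,\Gamma\ge1$. There are at most $C(m,\Gamma)\,n/k$ pairs $(j,u)$, with $j\in\mathbb Z$ and $u\in r_j\mathbb Z^m$, for which $B(u,\Gamma r_j)$ contains two sets of mass at least $k$ at distance at least $r_j/\Gamma$ from each other.*

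Where the data do not separate, the following extensions do not change from one scale to the next.

**Lemma 5.3.** *Let $Z$ have diameter $1$ and spread at most $\Delta$, and let $\mathrm{Lip}(y)\le1$. Given $\epsilon\in(0,1)$ and $\Lambda\ge2$, put $M=1+4(\Lambda+1)/\epsilon$. Call $a\in Z$ "$j$-isolated" if no $b\in Z$ has $r_j/M\le|a-b|\le Mr_j$. There are $(1+\epsilon)$-Lipschitz functions $F_0,F_1,\dots$ on $\mathbb R^d$ such that $F_0$ is constant and, for $j\ge1$:*

*(a) $|F_j-F_{j-1}|\le2r_j$.*

*(b) If $a$ is $j$-isolated, then $F_j$ and $F_{j-1}$ equal the same constant on $B(a,\Lambda r_j)$.*

*(c) If $Mr_j<1/\Delta$, then $F_j=y(a)$ on $B(a,\Lambda r_j)$ for every $a\in Z$.*

For the last two lemmas, fix $\Lambda\ge2$ and $k\ge1$. Let $\mu$ be the counting measure of $s_1,\dots,s_n$, with multiplicity. For $x\in\mathbb R^{d_1}$ and $j\ge0$, put
$$\mathrm{ann}_j(x)=\mu\big(B(x,\Lambda r_j)\setminus B(x,r_j)\big),\qquad w_j(x)=\min\Big\{1,\frac{\mu(B(x,\Lambda r_j))}{k}\Big\}^{1/4}.$$
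We call $x$

- *$j$-dominant* if $\mu(B(x,r_j))>\mathrm{ann}_j(x)$;
- *$j$-split* if $\mu(B(x,r_j/2))\ge k$ and $\mathrm{ann}_j(x)\ge k$;
- *$j$-free* if it is neither.

We use the same terms in $\mathbb R^{d_2}$, with the points $p_i$ in place of the $s_i$.

**Lemma 5.4.** *For $\epsilon\in(0,1)$ there is $A=A(d,\epsilon)\ge1$ such that the following holds whenever $\Lambda\ge13/\epsilon$. For each $j\ge0$ there are nonnegative partitions of unity $(\phi_{j,u})_{u\in r_j\mathbb Z^{d_1}}$ on $\mathbb R^{d_1}$ and $(\psi_{j,v})_{v\in r_j\mathbb Z^{d_2}}$ on $\mathbb R^{d_2}$ with these properties.*

*(a) Each $\phi_{j,u}$ is $C(d)/r_j$-Lipschitz, is supported in $B(u,Ar_j)$, and is constant near every $j$-dominant point. The same holds for each $\psi_{j,v}$.*

*(b) Let $[f]_j(u,v)$ be the mean of $f$ over $B((u,v),Ar_j)$, and put*
$$S_jf(s,p)=\sum_{u,v}[f]_j(u,v)\,\phi_{j,u}(s)\,\psi_{j,v}(p).$$
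*Then $\mathrm{Lip}(S_jf)\le(1+\epsilon)^2\,\mathrm{Lip}(f)$.*

**Lemma 5.5.** *For every $x$, the sum of $w_j(x)$ over those $j\ge0$ for which $x$ is $j$-free is at most $C(\Lambda)$.*

### 5.1 Proofs of the Lemmas

#### 5.1.1 Proof of Lemma 5.1

At most $2|\Omega|/k$ rows and columns have degree above $k$. Put their coordinate vectors into $E$ and $E'$ respectively, and copy these rows and columns exactly.

For integers $0\le a\le\log k$, let $U_a$ and $V_a$ be the rows and columns with degree in $(k2^{-a-1},k2^{-a}]$. Put
$$\kappa=k+|\Omega|/k,\qquad m_a=\lceil C_1\eta^{-2}\kappa\,2^{-a/4}\rceil,$$
where $C_1\ge1$ is a large absolute constant. The set $V_{\le a}=V_0\cup\dots\cup V_a$ has at most $2^{a+1}\kappa\le 2^{1+5a/4}m_a$ elements. Apply Theorem 2.2 in $\mathbb R^{V_{\le a}}$ with $m=m_a$, extend the resulting subspace by zero, and add it to $E'$.

A row of $c$ indexed by $U_a$ has squared Euclidean norm at most $k2^{-a}$. Its part in $V_{\le a}$ can therefore be approximated from that subspace with squared entrywise error at most
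$$C\,\frac{(a+1)\,k2^{-a}}{m_a}\le\frac{C}{C_1}\,\eta^2(a+1)2^{-3a/4}\le\eta^2\,2^{-(a+1)/2}.$$
On $U_a\times V_{\le a}$ both degrees exceed $k2^{-a-1}$, so this is the required accuracy. The remaining blocks $U_{<a}\times V_a$ are treated in the same way, column by column. Finally, $\sum_am_a\le C\eta^{-2}\kappa$. ∎

#### 5.1.2 Proof of Lemma 5.2

First let $k=1$. Choose nested subsets $N_j\subset N_{j+1}$ of the points, with $N_j$ a maximal $r_j$-separated set. Fix an integer $t$ with $2^t>4\Gamma$.

If $(j,u)$ is counted, then $B(u,\Gamma r_j)$ contains two points at distance at least $r_j/\Gamma$. Their nearest neighbours in $N_{j+t}$ are distinct and lie in $B(u,2\Gamma r_j)$. These neighbours are less than $r_{j-t}$ apart, so one of them belongs to $N_{j+t}\setminus N_{j-t}$. Charge $(j,u)$ to it. A point is charged for at most $2t$ values of $j$, and by at most $C(m,\Gamma)$ grid points for each.

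For general $k$, keep each point independently with probability $1/k$. A pair counted for $\mu$ is counted for the sample, with threshold one, with probability at least $(1-1/\mathrm e)^2$. The sample has expected size $n/k$, so the first case gives the claim. ∎

#### 5.1.3 Proof of Lemma 5.3

For $b\in Z$, define
$$I_b=\bigcup_{b'\in Z}\Big[\tfrac\epsilon4|b-b'|,\ |b-b'|\Big]\subset[0,1],\qquad \omega_b(t)=(1+\epsilon)\,\mathrm{length}(I_b\cap[0,t]).$$
The function $\omega_b$ is nondecreasing, $(1+\epsilon)$-Lipschitz, and constant on $[1,\infty)$. It satisfies $\omega_b(|b-b'|)\ge(1+\epsilon/2)|b-b'|$ for all $b'\in Z$. Put
$$F_j(z)=\min_{b\in Z}\Big[y(b)+\omega_b\big(\max\{|z-b|,r_j\}\big)\Big].$$
The Lipschitz bound, the constancy of $F_0$, and (a) are immediate.

For (b), let $a$ be $j$-isolated and let $z\in B(a,\Lambda r_j)$. Suppose first that $|b-a|<r_j/M$. Every distance from $b$ to a point of $Z$ is then below $r_j$ or above $(M-1)r_j$. So $\omega_b$ is constant on $[r_j,(\Lambda+1)r_j]$, and the term of $b$ in both $F_j(z)$ and $F_{j-1}(z)$ equals $y(b)+\omega_b(r_j)$. For $b=a$ this is at most $y(a)+2r_j$.

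If instead $|b-a|>Mr_j$, the term of $b$ in either function is at least
$$y(b)+(1+\epsilon/2)|a-b|-2\Lambda r_j\ \ge\ y(a)+(\epsilon M/2-2\Lambda)r_j\ \ge\ y(a)+2r_j .$$
These terms do not affect the minimum, which proves (b).

In (c), every $a$ is $j$-isolated, the only point of the first kind is $a$ itself, and $\omega_a(r_j)=0$. ∎

#### 5.1.4 Proof of Lemma 5.4

Two $j$-dominant points $x,x'$ cannot satisfy $2r_j<|x-x'|\le(\Lambda-1)r_j$, since each of $B(x,r_j)$ and $B(x',r_j)$ would then be heavier than the other. Choose a maximal set of dominant points with mutual distances above $2r_j$, and call them centres. The centres are more than $(\Lambda-1)r_j\ge12r_j/\epsilon$ apart, and every dominant point is within $2r_j$ of one.

Put $g(t)=\min\{t,(1+\epsilon)(t-3r_j)_+\}$, so that $g(t)=t$ for $t\ge6r_j/\epsilon$. On the ball of radius $6r_j/\epsilon$ around each centre $x_0$, define $\Phi(x_0+te)=x_0+g(t)e$ for unit vectors $e$. Elsewhere let $\Phi$ be the identity. Then $\Phi$ is $(1+\epsilon)$-Lipschitz, moves points by at most $3r_j$, and is constant near every dominant point. Define $\Psi$ on $\mathbb R^{d_2}$ in the same way.

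With $\mathrm{hat}(x)=\prod_i(1-|x_i|)_+$, set
$$\phi_{j,u}(s)=\mathrm{hat}\Big(\frac{\Phi(s)-u}{r_j}\Big),\qquad \psi_{j,v}(p)=\mathrm{hat}\Big(\frac{\Psi(p)-v}{r_j}\Big).$$
This gives (a) as soon as $A\ge\sqrt d+3$.

For (b), let $\mathrm{Lip}(f)=1$, and let $\bar f(z)$ be the mean of $f$ over $B(z,Ar_j)$. Then $|\nabla\bar f|\le1$, and $\nabla\bar f$ is $C(d)/(Ar_j)$-Lipschitz. Consider the multilinear interpolant of $\bar f$ on the grid $r_j\mathbb Z^d$. In a grid cell, each of its partial derivatives is an average of the same partial derivative of $\bar f$ over points of the cell. The interpolant is therefore $(1+C(d)/A)$-Lipschitz. Since $S_jf$ is this interpolant composed with $(\Phi,\Psi)$, it suffices to take $A\ge C(d)/\epsilon$. ∎

#### 5.1.5 Proof of Lemma 5.5

Write $m_j=\mu(B(x,\Lambda r_j))$, and let $x$ be $j$-free. Since $x$ is not dominant, $\mu(B(x,r_j))\le\mathrm{ann}_j(x)$, and hence $\mu(B(x,r_j))\le m_j/2$. Also $\mu(B(x,r_j/2))<k$, since otherwise $x$ would be split.

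Fix an integer $t$ with $2^t\ge2\Lambda$. Then $m_{j'}\le\min\{k,m_j/2\}$ for all $j'\ge j+t$. Within one residue class modulo $t$, the successive free indices therefore have weights at most $1,\ 1,\ 2^{-1/4},\ 2^{-2/4},\dots$. The total over all classes is at most $8t$. ∎

## 6 Proof of the (Main) Theorem 4.1

### 6.1 The upper bound

Rescale so that $Z$ has diameter $1$ and $\mathrm{Lip}(y)\le1$. Choose $\epsilon\in(0,1)$ with $(1+9\epsilon)/(1-\epsilon)\le K$. Take $A$ from Lemma 5.4, put $R=80A/\epsilon$ and $\Lambda=7R$, and take $M$ and the $F_j$ from Lemma 5.3. Let $J$ be the least integer with $Mr_J<1/\Delta$. Finally, put
$$N=\min\{n,\log(2\Delta)\},\qquad k=\sqrt{n/N}\ge1 .$$
Below, $C$ depends only on $d$ and $\epsilon$. The parameter $\eta$ is fixed in Step 4.

**Step 1: an interpolant in layers.** By Lemma 5.4(a), $S_jf(z)$ is an average of values of $f$ on $B(z,3Ar_j)$. Put $H_j=S_jF_j$. Then $H_0$ is constant, $\mathrm{Lip}(H_j)\le(1+\epsilon)^3$, and
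$$|H_j-H_{j-1}|\le6Ar_j+2r_j+12Ar_j\le20Ar_j. \tag{1}$$
Define cutoffs by
$$\vartheta_j(z)=\min\Big\{1,\Big(5-\frac{\mathrm{dist}(z,Z)}{Rr_j}\Big)_+\Big\},\qquad \theta_j=S_j\vartheta_j .$$
Then $0\le\theta_j\le1$ and $\mathrm{Lip}(\theta_j)\le4/(Rr_j)$. Moreover $\theta_j=1$ where $\mathrm{dist}(z,Z)\le3Rr_j$, and $\theta_j=0$ where $\mathrm{dist}(z,Z)\ge6Rr_j$. Set
$$F=H_0+\sum_{j=1}^J\theta_j\,(H_j-H_{j-1}).$$

Where $3Rr_j\le\mathrm{dist}(z,Z)\le6Rr_j$ with $1\le j\le J$, this sum telescopes to $(1-\theta_j)H_{j-1}+\theta_jH_j$. Farther from $Z$ than all these shells it equals $H_0$, and closer than all of them it equals $H_J$. By (1),
$$\mathrm{Lip}(F)\le(1+\epsilon)^3+80A/R\le1+8\epsilon .$$
By Lemma 5.3(c), $F=H_J=y$ on $Z$.

**Step 2: each layer is a sparse matrix.** At scale $j$, take as rows the triples $\alpha=(u_1,u_2,u_3)$ for which
$$\phi_\alpha=\phi_{j,u_1}\,\phi_{j,u_2}\,\phi_{j-1,u_3}$$
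is not identically zero. These functions form a partition of unity and are $C/r_j$-Lipschitz. At most $C$ of their supports contain a given point, and at most $C$ rows share the same $u_1$. Define columns $\beta=(v_1,v_2,v_3)$ and functions $\psi_\beta$ likewise. Then
$$\theta_j(H_j-H_{j-1})=\sum_{\alpha,\beta}c^j_{\alpha\beta}\,\phi_\alpha(s)\psi_\beta(p),$$
where
$$c^j_{\alpha\beta}=[\vartheta_j]_j(u_1,v_1)\,\Big([F_j]_j(u_2,v_2)-[F_{j-1}]_{j-1}(u_3,v_3)\Big).$$

If $\phi_\alpha\psi_\beta$ is nonzero at $z$, all three means are taken inside $B(z,6Ar_j)$. As in (1), $|c^j_{\alpha\beta}|\le20Ar_j$. If also $c^j_{\alpha\beta}\ne0$, the first factor shows that some $a\in Z$ lies within $6Rr_j$ of $z$. The second factor and Lemma 5.3(b) show that $a$ is not $j$-isolated.

Let $\Omega_j$ be the set of $(\alpha,\beta)$ for which $\phi_\alpha\psi_\beta$ is nonzero somewhere within $6Rr_j$ of a data point that is not $j$-isolated. We call such a data point a *witness*. The set $\Omega_j$ contains the support of $c^j$ and does not depend on the labels.

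For $(\alpha,\beta)\in\Omega_j$, the ball $B((u_1,v_1),(M+\Lambda)r_j)$ contains two data points at distance at least $r_j/M$. Lemma 5.2, with threshold one, gives
$$\sum_j|\Omega_j|\le Cn. \tag{2}$$
If $s\in\operatorname{supp}\phi_\alpha$, every witness for a position in row $\alpha$ has its first coordinate in $B(s,\Lambda r_j)$. Each witness serves at most $C$ columns. Hence
$$\deg\alpha\le C\,\mu(B(s,\Lambda r_j))\qquad\text{for all }s\in\operatorname{supp}\phi_\alpha . \tag{3}$$

**Step 3: the space $\mathcal V$.** Discard the rows and columns that do not meet $\Omega_j$, and call the remaining sets $U_j$ and $V_j$. Call a row of scale $j$ *special* if $\operatorname{supp}\phi_\alpha$ contains a point that is $j$-split or $(j-1)$-split. In that case $B(u_1,3\Lambda r_j)$ contains two sets of mass at least $k$ at distance at least $r_j/2$. Define special columns likewise. By Lemma 5.2, there are at most $Cn/k$ special rows and columns over all scales together.

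Apply Lemma 5.1 to each nonempty $\Omega_j$. Enlarge the resulting spaces $E_j$ and $E_j'$ by the coordinate vectors of the special rows and columns. Let $\mathcal V$ consist of the functions
$$\text{constant}+\sum_j\sum_{\alpha,\beta}\tilde c^j_{\alpha\beta}\,\phi_\alpha\psi_\beta,\qquad \tilde c^j\in E_j\otimes\mathbb R^{V_j}+\mathbb R^{U_j}\otimes E_j' .$$
This is a finite-dimensional linear space that does not depend on the labels.

By (2) and the bound $J\le C\log(2\Delta)$, at most $CN$ of the $\Omega_j$ are nonempty. So every member of $\mathcal V$ has rank at most
$$1+\sum_j(\dim E_j+\dim E'_j)\le C\eta^{-2}\Big(Nk+\frac nk\Big)\le C\eta^{-2}\sqrt{nN}. \tag{4}$$

**Step 4: the errors do not accumulate.** Choose $\tilde c^j$ by applying Lemma 5.1 to $c^j/(20Ar_j)$ and rescaling. Then reset its special rows and columns to those of $c^j$. With the constant $H_0$, this defines $h_1\in\mathcal V$. Let $e^j=c^j-\tilde c^j$. By (3),
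$$\max_\beta|e^j_{\alpha\beta}|\le C\eta\,r_j\,w_j(s)\qquad\text{for all }s\in\operatorname{supp}\phi_\alpha .$$
Since $\sum_\beta\psi_\beta\le1$ at each scale, for every $p$ and almost every $s$ we have
$$|\nabla_s(F-h_1)(s,p)|\le\sum_j\ \sum_{\alpha\in U_j}|\nabla\phi_\alpha(s)|\,\max_\beta|e^j_{\alpha\beta}| .$$
Consider the contribution of one scale $j$.

- If $s$ is both $j$-dominant and $(j-1)$-dominant, every $\nabla\phi_\alpha(s)$ vanishes, so the contribution is zero.
- If $s$ is $j$-split or $(j-1)$-split, every row whose support contains $s$ is special, so the contribution is again zero.
- Otherwise $s$ is $i$-free for some $i\in\{j-1,j\}$. The contribution is then at most $C\eta\,w_j(s)\le C\eta\,w_i(s)$.

Each index $i$ is used at most twice. By Lemma 5.5, the whole sum is at most $C\eta$. The same argument applies to $\nabla_p$. We can thus fix $\eta=\eta(d,\epsilon)$ so that $\mathrm{Lip}(F-h_1)\le\epsilon$.

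**Step 5: exact interpolation.** By homogeneity, we have shown that every $y$ admits $h_1\in\mathcal V$ with
$$\mathrm{Lip}(h_1)\le(1+9\epsilon)\,\mathrm{Lip}(y),\qquad \mathrm{Lip}(y-h_1|_Z)\le\epsilon\,\mathrm{Lip}(y).$$
Adjust the constant term so that the residual vanishes at a fixed point of $Z$. Repeat on the successive residuals to obtain $h_2,h_3,\dots\in\mathcal V$. The series $h=\sum_ih_i$ converges in $\mathcal V$, interpolates $y$, and satisfies
$$\mathrm{Lip}(h)\le\frac{1+9\epsilon}{1-\epsilon}\,\mathrm{Lip}(y)\le K\,\mathrm{Lip}(y).$$
Together with (4), this proves (i). ∎

### 6.2 The lower bound

It suffices to treat $d_1=d_2=1$, since we may place the design in a coordinate plane and restrict $h$ to that plane. Put
$$\lambda=33K^2,\qquad J=\min\Big\{\lfloor n/4\rfloor,\ 1+\big\lfloor\tfrac14\log_\lambda\Delta\big\rfloor\Big\}.$$
Let $m\ge1$ be the largest power of two with $4m^2J\le n$, and let $H$ be an $m\times m$ Hadamard matrix. For $0\le j<J$ and $0\le a<m$, put
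$$x^-_{j,a}=\lambda^j(2m+2a),\qquad x^+_{j,a}=x^-_{j,a}+\lambda^j .$$
Let $X_j$ be the set of these $2m$ numbers, and let $Z=\bigcup_jX_j\times X_j$. This design has at most $n$ points. Its spread is at most $6m\lambda^{J-1}\le3\sqrt n\,\Delta^{1/4}\le\Delta$.

Set $y(x^+_{j,a},x^+_{j,b})=\lambda^jH_{ab}$, and let all other labels be zero. A point of $X_j\times X_j$ is at distance at least $\lambda^j$ from all other points, so $\mathrm{Lip}(y)\le2$.

Let $h$ be a $K$-robust interpolant of rank $q$. Form the matrix of normalized mixed differences
$$D_{(i,a),(j,b)}=\lambda^{-(i+j)/2}\sum_{\sigma,\tau\in\{+,-\}}\sigma\tau\,h(x^\sigma_{i,a},x^\tau_{j,b}).$$
It has rank at most $q$, and each of its $J$ diagonal blocks equals $H$.

The entries of the other blocks involve values of $h$ away from the data. Applying the Lipschitz bound along the shorter side of each rectangle shows that they are at most $4K\lambda^{-|i-j|/2}$ in absolute value. Therefore
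$$\|D\|_F^2\le Jm^2\Big(1+\frac{32K^2}{\lambda-1}\Big)\le2Jm^2 .$$
The matrix $O=m^{-1/2}\operatorname{diag}(H,\dots,H)$ is orthogonal. Writing $\|\cdot\|_*$ for the trace norm, we obtain
$$Jm^{3/2}=\langle D,O\rangle\le\|D\|_*\le\sqrt q\,\|D\|_F .$$
Hence $q\ge Jm/2\ge\sqrt{nJ}/8$. Since $J$ is at least an absolute constant times $\min\{n,1+\log_{2K}\Delta\}$, this proves (ii). ∎

**Remark.** Take $m=1$ and any $J$, so that there are $n=4J$ points. The labels are interpolated by the rank-one function $f(s)f(p)$, where $f(x^+_{j,0})=\lambda^{j/2}$ and $f(x^-_{j,0})=0$. Yet every $K$-robust interpolant has rank at least $n/8$.

## 7 Arbitrary Branch Inputs: Proof of Theorem 4.2

By the Kuratowski embedding we may assume that $S$ is a Banach space. Normalize so that $Z$ has diameter $1$ and $\mathrm{Lip}(y)\le1$, and let $F$ be a $1$-Lipschitz extension of $y$. Put $k=\lceil\sqrt{n/(\ell\log n)}\rceil$. Constants now depend only on $d_2$.

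**Landmarks.** Around each $s_i$, take the smallest closed ball containing at least $k$ of the inputs, counted with multiplicity. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. Let $\mathcal A$ be the set of centres kept, and put $\rho(s)=\mathsf d(s,\mathcal A)$.

Then $|\mathcal A|\le n/k$, and $\rho(s_i)$ is at most twice the radius chosen at $s_i$. So the open ball of radius $\rho(s_i)/2$ about $s_i$ contains fewer than $k$ inputs.

Put $\gamma=1+\ln n$. For $a\in\mathcal A$, let $W_a(s)$ be proportional to $\mathsf d(s,a)^{-\gamma}$, normalized to sum to one and extended continuously to $\mathcal A$. Along a unit-speed segment, $|W_a'|\le2\gamma W_a/\rho$ almost everywhere. Jensen's inequality gives
$$\sum_aW_a\,\mathsf d(s,a)\le\Big(\sum_aW_a\,\mathsf d(s,a)^\gamma\Big)^{1/\gamma}\le n^{1/\gamma}\rho\le\mathrm e\,\rho .$$
Since $\sum_aW_a'=0$ and $|F(a,p)-F(s,p)|\le\mathsf d(s,a)$, the function
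$$h_{\mathcal A}(s,p)=\sum_aW_a(s)F(a,p)$$
is $2\mathrm e\gamma$-Lipschitz in $s$. It is also $1$-Lipschitz in $p$. If $k=1$, it interpolates $y$ and we are done, so assume $k\ge2$.

**Layers.** The remainder $G=F-h_{\mathcal A}$ vanishes on $\mathcal A\times\mathbb R^{d_2}$ and is $L$-Lipschitz with $L=C\log n$. Let $G_j$ be its multilinear interpolant in $p$ on the grid $b^{-j}\mathbb Z^{d_2}$, and put $G_{-1}=0$. In this section $\psi_{j,v}$ denotes the ordinary hat functions of that grid. The grids are nested, so
$$G_j-G_{j-1}=\sum_vg_{j,v}(s)\,\psi_{j,v}(p),\qquad g_{j,v}(s)=G(s,v)-G_{j-1}(s,v).$$
Each $g_{j,v}$ is $2L$-Lipschitz, and satisfies $|g_{j,v}|\le2L\rho$ and $|g_{j,v}(s_i)|\le CLb^{1-j}$. Choose $J\le C\ell$, independently of the labels, so that $|G-G_J|\le CLb^{-J}\le1/(4\Delta)$.

**Hashing one layer.** Fix $0\le j\le J$, and put $X_v=\{s_i\notin\mathcal A:\psi_{j,v}(p_i)\neq0\}$. We use only the nodes $v$ with $X_v\ne\emptyset$. Draw $N=\lceil C\log n\rceil$ independent uniformly random colourings $\pi_t$ of these nodes, each with $2^{d_2+2}k$ colours.

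Let $X'_{t,v}$ be the union of the $X_{v'}$ with $v'\ne v$ and $\pi_t(v')=\pi_t(v)$. For $s\in X_v$, put
$$\chi_{t,v}(s)=\min\Big\{1,\frac{2\,\mathsf d(s,X'_{t,v})}{\rho(s)}\Big\},\qquad \bar\chi_v=\frac1N\sum_t\chi_{t,v},$$
where the distance to the empty set is infinite.

Fewer than $2^{d_2}k$ of the sets $X_{v'}$ meet the open ball of radius $\rho(s)/2$ about $s$. So $\chi_{t,v}(s)=1$ with probability at least $3/4$. There are at most $2^{d_2}n$ pairs $(s,v)$. By Hoeffding's inequality and a union bound, we can fix colourings for which $\bar\chi_v\ge1/2$ on every $X_v$.

For each $t$ and each colour $c$, define
$$f_{t,c}=0\ \text{ on }\mathcal A,\qquad f_{t,c}=\frac{\chi_{t,v}}{\bar\chi_v}\,g_{j,v}\ \text{ on }X_v\ \text{ whenever }\pi_t(v)=c .$$
For $s\in X_v$ we have $|f_{t,c}(s)|\le8L\,\mathsf d(s,\mathcal A\cup X'_{t,v})$. So the definition is consistent, and $f_{t,c}$ is $CL$-Lipschitz between different pieces of its domain.

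Within one piece, $\rho\chi_{t,v}$ is $2$-Lipschitz, which gives $|\chi_{t,v}(s)-\chi_{t,v}(s')|\le3\,\mathsf d(s,s')/\rho(s)$. The same bound holds for $\bar\chi_v$. Since $|g_{j,v}|\le2L\rho$, the function $f_{t,c}$ is $CL$-Lipschitz within each piece too.

Extend $f_{t,c}$ to $S$ by McShane's theorem, and truncate it at its original bound $CLb^{1-j}$. Put
$$h_j(s,p)=\frac1N\sum_{t,c}f_{t,c}(s)\sum_{v:\,\pi_t(v)=c}\psi_{j,v}(p).$$
This function has rank at most $Ck\log n$ and agrees with $G_j-G_{j-1}$ on $Z$. It is $CL$-Lipschitz in $s$ and $CLb$-Lipschitz in $p$.

**Conclusion.** The function $h_{\mathcal A}+\sum_{j=0}^Jh_j$ has Lipschitz constant at most $Cb\ell\log n$. Its rank is at most
$$n/k+C\ell k\log n\le C\sqrt{n\ell\log n}.$$
Its residual on $Z$ is $G-G_J$, which is bounded by $1/(4\Delta)$ and is therefore $\frac12$-Lipschitz on $Z$.

Now iterate on the residuals. The functions $W_a$ and the sums of hats over colour classes do not depend on the labels, and the series of functions multiplying them converge geometrically at every point. So the rank bound is unchanged, the Lipschitz bound at most doubles, and the limit interpolates $y$. ∎

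## 8 Discussion

For $n\le\Delta\le2^n$, Theorem 4.1 says that output dimension $q$ supports the robust interpolation of $n\asymp q^2/\log\Delta$ arbitrary samples. This is a quadratic relation like the one Mukherjee & Roy observed. It concerns what a DeepONet can represent, and it does not explain their training curves.

Three questions remain open. The first is the exact dependence on $K$, both as $K\downarrow1$ and as $K$ grows. The second is whether an absolute constant $K$ can be achieved with rank $\tilde O(\sqrt n)$ at polynomial spread, independently of the number of sensors. By Proposition 4.3(b), such a constant must be at least $2$ when the sensors carry the supremum norm. The third is how many parameters the branch and trunk need when $q$ has the optimal order.

## References

- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
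- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *J. ACM* 70, 2023.
- S. Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905, 2023.
- P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.
- A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- C. Fefferman, B. Klartag. Fitting a $C^m$-smooth function to data I. *Ann. of Math.* 169, 2009.
- A. Garnaev, E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.* 30, 1984.
- W. Johnson, J. Lindenstrauss, G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54, 1986.
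- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.* 11, 1977.
- S. Lanthaler, S. Mishra, G. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.
- L. Lu, P. Jin, G. Karniadakis. DeepONet: learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193, 2019.
- E. McShane. Extension of range of functions. *Bull. AMS* 40, 1934.
- A. Mukherjee, A. Roy. Size lowerbounds for deep operator networks. *TMLR*, 2024. arXiv:2308.06338.
- D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*, 1968.
- M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM* 52, 2005.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.
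- Z. Zhao, S. Li. Low-interaction-rank learning: unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

## A Appendix

### A.1 Proof of Proposition 4.3

(a) Work in a coordinate plane, and let $N=\lfloor n/4\rfloor$. For integers $|i|<N$, take the points
$$a_i=(-i/2,\ i/2),\qquad b_i=a_i+(N,N).$$
The spread of this design is at most $2\sqrt2N\le n$. Put $y(a_i)=g_i$ and $y(b_i)=g_i+\sqrt2N$, where $g_0=\tau>0$ and all other $g_i$ vanish. Since $|a_i-b_{i'}|^2=2N^2+(i-i')^2/2$, we have $\mathrm{Lip}(y)=1$ for small $\tau$.

A $1$-Lipschitz interpolant must equal $g_i+(s+p)/\sqrt2$ on the segment $[a_i,b_i]$. These segments cover the grid $\{1,\dots,N\}^2$. On that grid the interpolant is $\tau$ times the identity matrix plus a matrix of rank at most two. Its rank is therefore at least $N-2\ge n/4-3$.

(b) Take the points $(\pm2e_c,4c)$ for $1\le c\le N$, with labels $\pm2$. Then $\mathrm{Lip}(y)=1$ and the spread is at most $N$.

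For $\sigma\in\{\pm1\}^N$ we have $\|\sigma-2\sigma_ce_c\|_\infty=1$. A $K$-robust interpolant thus satisfies $\sigma_c\,h(\sigma,4c)\ge2-K>0$. So the vectors $(h(\sigma,4c))_{c\le N}$ meet every open orthant of $\mathbb R^N$. No nonzero vector is orthogonal to all of them, so they span $\mathbb R^N$. ∎

### A.2 Realization by ReLU nets

The interpolants of Section 6.1 have the form $h=\langle\mathsf B,\mathsf T\rangle$ with Lipschitz factors. Fix a box containing $Z$, and modify the factors in three steps.

1. Convolve each factor with a narrow smooth probability kernel. This convolves $h$ with the product kernel, so it does not increase $\mathrm{Lip}(h)$.
2. Replace the smoothed factors by their piecewise linear interpolants on fine regular triangulations. On the box, these converge uniformly together with their gradients.
3. Restore the values $\mathsf B(s_i)$ and $\mathsf T(p_i)$ by adding multiples of fixed piecewise linear tents. The multiples tend to zero as the first two steps are refined, while the factors and their gradients stay bounded.

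The result has the same output dimension and the same values on $Z$. Its Lipschitz constant on the box is at most $\mathrm{Lip}(h)$ plus an arbitrarily small amount, which is absorbed by starting from a slightly smaller $K>1$. Extend the factors beyond the box by clipping coordinates. Every continuous piecewise linear map with finitely many pieces is computed by a ReLU net (Arora et al., 2018), which completes the construction. ∎
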